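\documentclass[onecolumn,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Zp}{\mathbb{Z}_{p}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bP}{\boldsymbol{P}}

\begin{document}
\title{Hierarchical Wilson-Cowan Models and a Single Contraction Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Z\'u\~niga-Galindo and
Zambrano-Luna on the well-posedness of the Wilson-Cowan equations on locally
compact Abelian groups. The kernels are integrable, the firing rates are
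bounded and Lipschitz, the initial values lie in $L^{\infty}$, and the inputs
are continuous in time with values in $L^{\infty}$. Existence, uniqueness, and
continuous dependence on bounded time intervals all follow from one inequality
and the contraction principle. No local existence theorem, continuation
argument, or Gronwall lemma is needed. The solution is global for all values
of the refractory parameters, while the original theorem asserts this when
they vanish. We also correct a factor of the time constant in the original
statement. For continuous data on the $p$-adic integers, the convergence of
the hierarchical discretizations on bounded time intervals is a special case
of the same inequality.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Wilson-Cowan model, Cauchy
problem, weighted metrics, $p$-adic numbers.}

\section{Introduction}

This work concerns the Cauchy problem for the Wilson-Cowan model on a group,
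and its approximation by networks on finite rooted trees.

In the model of Wilson and Cowan, \cite{WC1}-\cite{WC2}, the activities
$E(x,t)$, $I(x,t)$ of an excitatory and an inhibitory population obey
\begin{equation}
\begin{aligned}
\tau\frac{\partial E}{\partial t}&=-E+(1-r_{E}E)\,
S_{E}\left(w_{EE}\ast E-w_{EI}\ast I+h_{E}\right),\\
\tau\frac{\partial I}{\partial t}&=-I+(1-r_{I}I)\,
S_{I}\left(w_{IE}\ast E-w_{II}\ast I+h_{I}\right).
\end{aligned}
\label{WC}
\end{equation}
Here $x$ runs through a locally compact Abelian group and $\ast$ is
convolution in $x$. Throughout, $\tau>0$, the refractory parameters $r_{E}$,
$r_{I}$ are real, the kernels $w_{AB}$ are integrable, and the firing rates
$S_{E}$, $S_{I}$ are bounded and Lipschitz. The initial values belong to
$L^{\infty}$, and the inputs $h_{E}$, $h_{I}$ are continuous
$L^{\infty}$-valued functions of $t$.

Z\'u\~niga-Galindo and Zambrano-Luna proved that this problem is well-posed
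locally in time, and globally when $r_{E}=r_{I}=0$, see
\cite[Theorem 2.5]{ZZ}. After two preparatory lemmas, their proof calls on the
theory of semilinear evolution equations, \cite{CH}-\cite{Mik}, for the local
existence and uniqueness of mild solutions, their differentiability, the
blow-up alternative, and continuous dependence.

Direct proofs are known when the vector field is globally Lipschitz. For
neural models, see, e.g., \cite{PG}, \cite[Theorem 2.8]{Avi}, and
\cite[Proposition 1]{CNN}. The shortest such argument that we know is
Bielecki's, which uses an exponentially weighted norm, see \cite{Bie}, and
also \cite{Cor}-\cite{BP} and the references therein. It covers
$r_{E}=r_{I}=0$, but the refractory factors in (\ref{WC}) generally destroy
the global Lipschitz property. The standard route then has several stages:
construct local solutions, extend them to a maximal interval, and use
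Gronwall's lemma to exclude blow-up and to compare solutions. See, e.g.,
\cite[Section 6]{MST} for global existence under linear growth. That route
would also give global solutions of (\ref{WC}) for all $r_{E}$, $r_{I}$.

We replace these stages by one contraction on the whole half-line. The size of
the vector field at a state $f$, and its Lipschitz constant between $f$ and
\emph{any} other state, are both at most $c(1+\Vert f\Vert)$. Hence one
function $\rho$, with $\rho'=c\rho$, provides both an invariant set for the
Picard map and a weight in which this map contracts. Only one of the two
functions being compared has to belong to the invariant set. For this reason,
the contraction inequality (\ref{Key}) also gives uniqueness among all
solutions, and continuous dependence on the initial value and the input. The
result is Theorem \ref{Theorem1}. It contains every assertion of
\cite[Theorem 2.5]{ZZ}, once a missing factor $1/\tau$ and two subscripts are
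corrected there. The correction is unavoidable, see Remark \ref{Misprints}.

The second theorem of \cite{ZZ} states that, for $r_{E}=r_{I}=0$ and
continuous kernels and data on $\Zp$, the hierarchical discretizations
converge on bounded time intervals, see \cite[Theorem 4.3]{ZZ}. Its proof uses
an abstract approximation theorem from \cite{Mik}. In Section
\ref{Section_padic}, we observe that each discrete solution solves (\ref{WC})
exactly, with sampled data. Thus convergence is a case of continuous
dependence. For continuous data, it holds with arbitrary $r_{E}$, $r_{I}$ and
integrable kernels, see Theorem \ref{Theorem2}.

The ingredients have precedents. Weighted metrics are due to Bielecki.
Comparing fixed points by absorbing a term is standard, see, e.g., \cite{Pal}.
The splitting in Lemma \ref{Lemma1}, with a Lipschitz constant involving only
one state, already appears in the proof of \cite[Lemma 2.3]{ZZ}, where it is
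used to get the local Lipschitz property. The invariance of spaces of test
functions under convolution is used in \cite[Theorem 1]{CNN},
\cite[Remark 4.1]{ZZ}, and \cite[Proposition 1]{ZG}. Error bounds for
projection schemes for neural fields without refractory factors are given in
\cite[Theorem 3.2]{Avi}. Our contribution is the reduction of both theorems of
\cite{ZZ} to (\ref{Key}). None of the results just cited is used in the
proofs.

\section{The Wilson-Cowan equations on a group}

In this section, we write (\ref{WC}) as an ordinary differential equation in a
Banach space and solve its Cauchy problem.

\subsection{The vector field}

Let $(\mathcal{G},+)$ be a locally compact Abelian group with a Haar measure.
We work in the real Banach space
\[
\X=L^{\infty}(\mathcal{G})\times L^{\infty}(\mathcal{G}),\qquad
\Vert(f_{1},f_{2})\Vert=\max\{\Vert f_{1}\Vert_{\infty},\Vert f_{2}\Vert_{\infty}\}.
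\]
Products are taken componentwise, so that
$\Vert fg\Vert\leq\Vert f\Vert\Vert g\Vert$. We regard $1=(1,1)$ and
$r=(r_{E},r_{I})$ as elements of $\X$, and set
\begin{align*}
\bW f&=(w_{EE}\ast f_{1}-w_{EI}\ast f_{2},\ w_{IE}\ast f_{1}-w_{II}\ast f_{2}),\\
\bS(f)&=(S_{E}\circ f_{1},\ S_{I}\circ f_{2}).
\end{align*}
The functions $S_{E}$, $S_{I}$ are bounded and Lipschitz, and
$\Vert w\ast\phi\Vert_{\infty}\leq\Vert w\Vert_{1}\Vert\phi\Vert_{\infty}$.
So there is a constant $m\geq1$ such that, for all $f,g\in\X$,
\begin{equation}
\Vert r\Vert\leq m,\quad\Vert\bW f\Vert\leq m\Vert f\Vert,\quad
\Vert\bS(f)\Vert\leq m,\quad\Vert\bS(f)-\bS(g)\Vert\leq m\Vert f-g\Vert.
\label{m}
\end{equation}
The vector field of (\ref{WC}), at the state $f\in\X$ and the input $y\in\X$, is
\[
\bN(f,y)=\frac{1}{\tau}\bigl(-f+(1-rf)\,\bS(\bW f+y)\bigr).
\]

\begin{lemma}
\label{Lemma1}
Set $c=3m^{3}/\tau$. For all $f,g,y,z\in\X$,
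\begin{align}
\Vert\bN(f,y)\Vert&\leq c\,(1+\Vert f\Vert),\label{Growth}\\
\Vert\bN(f,y)-\bN(g,z)\Vert&\leq c\,(1+\Vert f\Vert)
\bigl(\Vert f-g\Vert+\Vert y-z\Vert\bigr).\label{Lip}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{m}), $\Vert1-rf\Vert\leq m(1+\Vert f\Vert)$. Hence
$\tau\Vert\bN(f,y)\Vert\leq\Vert f\Vert+m^{2}(1+\Vert f\Vert)$, which gives
(\ref{Growth}). With $F=\bS(\bW f+y)$ and $\widetilde{F}=\bS(\bW g+z)$,
\[
\tau\bigl(\bN(f,y)-\bN(g,z)\bigr)
=(1-rf)(F-\widetilde{F})-(1+r\widetilde{F})(f-g).
\]
Since $\Vert F-\widetilde{F}\Vert\leq m^{2}(\Vert f-g\Vert+\Vert y-z\Vert)$
and $\Vert1+r\widetilde{F}\Vert\leq2m^{2}$, we get (\ref{Lip}).
\end{proof}

\subsection{Well-posedness of the Cauchy problem}

Put $u=(E,I)$, $a=(E_{0},I_{0})$, and $h=(h_{E},h_{I})$. The Cauchy problem
for (\ref{WC}) with data $(a,h)$ reads
\begin{equation}
u'(t)=\bN(u(t),h(t)),\qquad u(0)=a. \label{Cauchy}
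\end{equation}
Integrals in time are Riemann integrals of continuous $\X$-valued functions.
As usual, an identity in $\X$ holds for almost every $x\in\mathcal{G}$. We
write $\Vert u\Vert_{[0,T]}=\max_{0\leq t\leq T}\Vert u(t)\Vert$.

\begin{theorem}
\label{Theorem1}
Let $\tau>0$ and $r_{E},r_{I}\in\mathbb{R}$. Let the kernels $w_{AB}$ belong
to $L^{1}(\mathcal{G})$, and let $S_{E}$, $S_{I}$ be bounded and Lipschitz.
Take $a\in\X$, $h\in\Cc([0,\infty),\X)$, and set
\[
\rho(t)=(1+\Vert a\Vert)e^{ct}.
\]

\noindent(i) Problem (\ref{Cauchy}) has a solution
$u\in\Cc^{1}([0,\infty),\X)$, with $1+\Vert u(t)\Vert\leq\rho(t)$. Every
solution in $\Cc^{1}([0,T_{0}),\X)$, $0<T_{0}\leq\infty$, is a restriction of $u$.

\noindent(ii) For $t\geq0$,
\begin{equation}
u(t)=e^{-t/\tau}a+\frac{1}{\tau}\int_{0}^{t}e^{-(t-s)/\tau}
(1-ru(s))\,\bS(\bW u(s)+h(s))\,ds. \label{Duhamel}
\end{equation}

\noindent(iii) If $r_{E}=r_{I}=0$, then, for $t\geq0$,
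\[
\Vert E(\cdot,t)\Vert_{\infty}\leq\Vert E_{0}\Vert_{\infty}+\Vert S_{E}\Vert_{\infty},
\qquad
\Vert I(\cdot,t)\Vert_{\infty}\leq\Vert I_{0}\Vert_{\infty}+\Vert S_{I}\Vert_{\infty}.
\]

\noindent(iv) Let $0<T<\infty$, and let $v\in\Cc^{1}([0,T],\X)$ be a solution
with data $b\in\X$, $k\in\Cc([0,T],\X)$. Then
\begin{equation}
\Vert u-v\Vert_{[0,T]}\leq e^{2\rho(T)}
\bigl(\Vert a-b\Vert+\Vert h-k\Vert_{[0,T]}\bigr). \label{Stability}
\end{equation}
Moreover, the solution depends continuously on the data in the norm of
$\Cc^{1}([0,T],\X)$.
\end{theorem}

\begin{proof}
By (\ref{Lip}), $\bN$ is continuous. So the $\Cc^{1}$ solutions of
(\ref{Cauchy}) are exactly the continuous fixed points of
\[
(\Phi_{a,h}u)(t)=a+\int_{0}^{t}\bN(u(s),h(s))\,ds.
\]
For $J=[0,T]$ or $J=[0,\infty)$, define
\begin{gather*}
d_{J}(u,v)=\sup_{t\in J}e^{-2\rho(t)}\Vert u(t)-v(t)\Vert,\\
\mathcal{B}=\{u\in\Cc([0,\infty),\X);\ 1+\Vert u(t)\Vert\leq\rho(t)
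\text{ for all }t\}.
\end{gather*}
The space $(\mathcal{B},d_{[0,\infty)})$ is complete, because
$u\mapsto e^{-2\rho}u$ maps it isometrically onto a closed set of bounded
continuous functions with the supremum norm. It contains $0$.

Take $u\in\mathcal{B}$, so that $c(1+\Vert u(s)\Vert)\leq\rho'(s)$. By
(\ref{Growth}),
\[
1+\Vert(\Phi_{a,h}u)(t)\Vert\leq\rho(0)+\int_{0}^{t}\rho'(s)\,ds=\rho(t),
\]
that is, $\Phi_{a,h}u\in\mathcal{B}$. By (\ref{Lip}), for \emph{arbitrary}
$b\in\X$ and $v,k\in\Cc(J,\X)$, and for $t\in J$,
\[
\Vert(\Phi_{a,h}u-\Phi_{b,k}v)(t)\Vert\leq\Vert a-b\Vert
+\bigl(d_{J}(u,v)+d_{J}(h,k)\bigr)\int_{0}^{t}\rho'(s)e^{2\rho(s)}ds,
\]
provided that the two distances are finite. Both the last integral and the
number $1$ are at most $\frac{1}{2}e^{2\rho(t)}$. Therefore
\begin{equation}
d_{J}(\Phi_{a,h}u,\Phi_{b,k}v)\leq\tfrac{1}{2}
\bigl(d_{J}(u,v)+\Vert a-b\Vert+d_{J}(h,k)\bigr). \label{Key}
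\end{equation}

With $J=[0,\infty)$ and $(b,k)=(a,h)$, this says that $\Phi_{a,h}$ is a
contraction of $\mathcal{B}$. By Banach's principle, a contraction of a
non-empty complete metric space has a fixed point. This is the solution $u$
in (i).

Now take $J=[0,T]$ and $v$ as in (iv). The distances in (\ref{Key}) are finite
since $J$ is compact, and the left-hand side equals $d_{J}(u,v)$. Hence
$d_{J}(u,v)\leq\Vert a-b\Vert+d_{J}(h,k)$, which implies (\ref{Stability}).
The case $(b,k)=(a,h)$, for all $T<T_{0}$, is the uniqueness in (i). By
(\ref{Lip}),
\[
\Vert u'-v'\Vert_{[0,T]}\leq\rho'(T)
\bigl(\Vert u-v\Vert_{[0,T]}+\Vert h-k\Vert_{[0,T]}\bigr),
\]
which completes (iv).

Finally, (ii) follows by integrating
$(e^{t/\tau}u)'=\tau^{-1}e^{t/\tau}(1-ru)\bS(\bW u+h)$. Assertion (iii)
follows from the two components of (\ref{Duhamel}), because
$\tau^{-1}\int_{0}^{t}e^{-(t-s)/\tau}ds\leq1$.
\end{proof}

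\begin{remark}
\label{Subspace}
The proof applies unchanged to any closed subspace $\mathcal{Y}$ of $\X$ with
$\bN(\mathcal{Y}\times\mathcal{Y})\subset\mathcal{Y}$. Thus, if the data take
values in such a subspace, so does the solution.
\end{remark}

\begin{remark}
\label{Misprints}
Formulas (2.11)-(2.12) of \cite{ZZ} are the components of (\ref{Duhamel})
without the factor $1/\tau$, and (2.12) has $r_{E}$, $h_{E}$ where $r_{I}$,
$h_{I}$ are meant. Accordingly, the bound (2.13) there is
$\Vert E_{0}\Vert_{\infty}+\tau\Vert S_{E}\Vert_{\infty}$, and similarly for
$I$. For $\tau\geq1$, this bound follows from (iii).

To see that a correction is needed, take zero kernels, $r=0$, $a=0$,
$h_{E}=1$, and $S_{E}(z)=\max\{-1,\min\{z,1\}\}$. Then
$E(x,t)=1-e^{-t/\tau}$. The printed formula gives $\tau(1-e^{-t/\tau})$, and
the printed bound $|E|\leq\tau$ fails for large $t$ if $\tau<1$.

One may instead take the integral equations without the factor $1/\tau$ as the
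definition of the model. They are (\ref{Duhamel}) for the firing rates
$\tau S_{E}$, $\tau S_{I}$. Theorem \ref{Theorem1} then applies and gives the
printed bounds for every $\tau>0$. So both readings of
\cite[Theorem 2.5]{ZZ} are covered. The hypothesis $S_{E}(0)=S_{I}(0)=0$ made
there is not needed.
\end{remark}

\begin{remark}
The factor $1+\Vert f\Vert$ cannot in general be removed from (\ref{Lip}).
Suppose that $r_{E}\neq0$, that $w_{EE}=w_{EI}$ has integral $1$, and that
$S_{E}(0)=0\neq S_{E}(1)$. The constant states $f=(n,n-1)$ and $g=(n,n)$ are
at distance $1$, while the first component of $\bN(f,0)-\bN(g,0)$ equals
$(1-r_{E}n)S_{E}(1)/\tau$, which is unbounded in $n$.
\end{remark}

\section{Discretization of the $p$-adic Wilson-Cowan models}
\label{Section_padic}

In this section, we take $\mathcal{G}=\Zp$ and deduce the convergence of the
discrete models from (\ref{Stability}).

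\subsection{Test functions on the $p$-adic integers}

Fix a prime $p$, and give the compact group $\Zp$ of $p$-adic integers its
Haar measure of mass one. For $l\geq1$, the balls $i+p^{l}\Zp$, with
$i\in G_{l}=\{0,\ldots,p^{l}-1\}$, have radius $p^{-l}$ and partition $\Zp$.
They correspond to the leaves of a rooted tree of depth $l$. Let
$\mathcal{D}^{l}(\Zp)$ be the space of real functions which are constant on
each of these balls. Then
\[
\X_{l}=\mathcal{D}^{l}(\Zp)\times\mathcal{D}^{l}(\Zp)\ \subset\
\X_{\Cc}=\Cc(\Zp)\times\Cc(\Zp)
\]
are closed subspaces of $\X$. The sampling operator
$\bP_{l}:\X_{\Cc}\rightarrow\X_{l}$ is given by $(\bP_{l}f)(x)=f(i)$ for
$x\in i+p^{l}\Zp$, $i\in G_{l}$. It is a projection of norm one.

For $w\in L^{1}(\Zp)$ and $\phi\in\Cc(\Zp)$,
\[
|(w\ast\phi)(x+z)-(w\ast\phi)(x)|\leq\Vert w\Vert_{1}
\sup_{y\in\Zp}|\phi(y+z)-\phi(y)|.
\]
The right-hand side tends to zero with $z$, and it vanishes if
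$\phi\in\mathcal{D}^{l}(\Zp)$ and $z\in p^{l}\Zp$. So $\bW$ preserves
$\X_{\Cc}$ and $\X_{l}$. Both spaces contain the constants and are stable
under products and under $\bS$. Hence Remark \ref{Subspace} applies to them.

\subsection{The discrete system}

The discretization introduced in \cite[(4.3)]{ZZ}, written for arbitrary $r$, is
\begin{equation}
\tau u_{l}'+u_{l}=\bP_{l}\bigl((1-ru_{l})\,\bS(\bW u_{l}+h)\bigr),
\qquad u_{l}(0)=\bP_{l}a. \label{Cauchy2}
\end{equation}

\begin{theorem}
\label{Theorem2}
Under the hypotheses of Theorem \ref{Theorem1}, let $\mathcal{G}=\Zp$,
$a\in\X_{\Cc}$, and $h\in\Cc([0,\infty),\X_{\Cc})$. Then (\ref{Cauchy2}) has a
unique solution $u_{l}\in\Cc^{1}([0,\infty),\X_{\Cc})$. It takes values in
$\X_{l}$, and it is the solution of (\ref{Cauchy}) with data
$(\bP_{l}a,\bP_{l}h)$. For $0<T<\infty$,
\begin{equation}
\Vert u-u_{l}\Vert_{[0,T]}\leq e^{2\rho(T)}
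\bigl(\Vert a-\bP_{l}a\Vert+\Vert h-\bP_{l}h\Vert_{[0,T]}\bigr),
\label{Error}
\end{equation}
and the right-hand side tends to zero as $l\rightarrow\infty$.
\end{theorem}

\begin{proof}
Any solution of (\ref{Cauchy2}) takes values in $\X_{l}$, since
$q=u_{l}-\bP_{l}u_{l}$ satisfies $\tau q'+q=0$ and $q(0)=0$. Sampling commutes
with sums, products, and $\bS$, and it fixes $f$ and $\bW f$ for $f\in\X_{l}$.
So, for $\X_{l}$-valued functions, (\ref{Cauchy2}) is the problem
\[
u_{l}'=\bN(u_{l},\bP_{l}h),\qquad u_{l}(0)=\bP_{l}a.
\]
By Theorem \ref{Theorem1} and Remark \ref{Subspace}, it has a unique
$\X_{l}$-valued solution, and (\ref{Error}) is (\ref{Stability}). The last
assertion holds because $a$ and $h$ are uniformly continuous on $\Zp$ and
$\Zp\times[0,T]$, respectively, while sampling moves $x$ by at most $p^{-l}$.
\end{proof}

\begin{remark}
In coordinates, convolution with $w$ acts on $\mathcal{D}^{l}(\Zp)$ as
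convolution modulo $p^{l}$ with the weights $\int_{i+p^{l}\Zp}w(x)\,dx$. For
continuous kernels, one may use the sampled weights $p^{-l}w(i)$ instead.
These give the explicit system in \cite[Section 4.4]{ZZ}, where the volume
factor $p^{-l}$ is omitted.

This variant also converges. It replaces $\bW$ by the operator $\bW_{l}$ built
from the sampled kernels, and $\Vert\bW-\bW_{l}\Vert\rightarrow0$ by uniform
continuity. Enlarge $m$ so that (\ref{m}) holds for every $\bW_{l}$. The
function $u$ solves the system with operator $\bW_{l}$ and input
$h+(\bW-\bW_{l})u$. Applying (\ref{Stability}) to that system gives
(\ref{Error}) for the variant, with the extra term
$\rho(T)\Vert\bW-\bW_{l}\Vert$ inside the parentheses.
\end{remark}

\section{Final Discussion}

For integrable kernels and bounded Lipschitz firing rates, the well-posedness
of (\ref{WC}) rests on the algebraic identity in Lemma \ref{Lemma1} and on two
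integrals, those of $\rho'$ and $\rho'e^{2\rho}$. The first shows that the
Picard map preserves $\mathcal{B}$, and the second gives (\ref{Key}). The
argument is the same for $r=0$ and $r\neq0$, and it never chooses a short time
interval. It needs no a priori bound on a competing solution. For continuous
data on $\Zp$, it also makes a separate approximation theory unnecessary.

The constant in (\ref{Stability}) and (\ref{Error}) is explicit, but it grows
doubly exponentially in $T$, and we have not tried to optimize it. As in
\cite{ZZ}, the convergence of the discrete models is asserted only on bounded
time intervals.

\end{document}
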